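# Efficient variance estimation with repeated measurements and unknown smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nonparametric regression with repeated measurements, differencing between design points can reduce the variance of a noise variance estimator, at the risk of bias. We determine exactly how much can be gained when the smoothness and the noise distribution are both unknown. Let $\beta_0\le\beta$ be Hölder exponents and $N$ the sample size. Among all estimators with negligible bias at smoothness $\beta_0$, the smallest limiting mean squared error at smoothness $\beta$ is $V_k/N$. Here $V_1\le V_2\le\cdots$ are constants, of which $V_1$ is the classical efficiency bound, and $k=k(\beta,\beta_0)$ is an explicit integer. One estimator attains this bound simultaneously for all $\beta$ and all noise distributions with four moments, and it yields valid confidence intervals. Ignorance of the smoothness raises $k$ by at most two. Off a set of critical exponents, we also obtain the unrestricted minimax constant and a necessary and sufficient condition for exact adaptation. For rough regression functions, quadratic estimators can be efficient only under normal noise.

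## 1 Introduction

When some design points are replicated, the noise variance can be estimated without bias from differences within groups. Differences between groups carry further information, but their bias depends on the unknown smoothness of the regression function. This article determines how much of that information can be used safely, and constructs an estimator that uses all of it.

The model is
$$
Y_{h,i}=g(X_i)+\epsilon_{h,i}\qquad(h=1,\ldots,s(i);\ i=1,\ldots,n),\tag{1}
$$
where $X_1,\ldots,X_n\in[0,1]^p$ are distinct and $N=\sum_is(i)$. The noises are independent with a common unknown law $P$, which has mean zero, variance $\sigma^2$ and a finite fourth moment. Let $\mathcal G(\beta,L)$ be the class of functions whose partial derivatives of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

Difference-based estimators of $\sigma^2$ were developed by Rice (1984), Hall, Kay and Titterington (1990) and Dette, Munk and Wagner (1998), among others. Dai et al. (2015) treated repeated measurements. Lee and Chan (2026) combined intra-group and inter-group differences, and minimized the variance of the resulting quadratic form subject to a prescribed order of bias correction. Their work suggests the question studied here: under a given requirement on the bias, what is the smallest variance that any estimator can have?

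For smooth $g$, the efficiency bound is $\mathrm{Var}(\epsilon^2)/N$ and it is attained (Müller, Schick and Wefelmeyer, 2003; Tong, Ma and Wang, 2013). For rough $g$, the literature concerns rates without replication. On a grid, root-$n$ estimation fails when $\beta<p/4$ (Wang et al., 2008; Cai, Levine and Wang, 2009). Random designs are studied by Shen et al. (2020), Aronow and Lopatto (2026) and Dobriban et al. (2026). With a positive proportion of replicates the rate is always $N^{-1/2}$, so the problem is to find the constant.

Our answer is as follows. Let $q$ be the largest even integer strictly below $p/(2\beta)$. For $0<\beta_0\le\beta$, define
$$
k(\beta,\beta_0)=\max\left\{1,\ q+\min\left(2,\left\lfloor\frac{p/2-q\beta}{\beta_0}\right\rfloor\right)\right\},\qquad k(\beta,0)=q+2.\tag{2}
$$
Suppose the bias must be $o(N^{-1/2})$ on every Hölder class with exponent at least $\beta_0$. Then the smallest limit of $N$ times the maximal mean squared error on $\mathcal G(\beta,L)$ is $V_{k(\beta,\beta_0)}$, where $V_k$ is defined in §2.

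**Example 1.** Let $g$ be Lipschitz, $p=5$, and the noise centered standard Gumbel. Suppose that 10% of the observations come in duplicate pairs and the rest are unreplicated. The classical bound is $V_1=11.9$, and no quadratic estimator does better than $173.2$. The optimal constant is $40.9$ if $\beta_0>1/2$, $59.9$ if $1/4<\beta_0\le1/2$, and $73.1$ if $0\le\beta_0\le1/4$.

The constants $V_k$ are minimal variances under higher-order orthogonality. This idea goes back to Bhattacharyya (1946) and was developed by Waterman and Lindsay (1996) and Mackey, Syrgkanis and Zadik (2018). Jin, Mackey and Syrgkanis (2025) relate it to non-normality, and Escanciano and Terschuur (2026) study the cost of second-order orthogonality. The closest work is Bonhomme, Jochmans and Weidner (2026). They construct orthogonal equations of any given order for parametric likelihoods with incidental parameters, and leave open the selection of the order and its effect on inference. We solve the corresponding problem for model (1), where the noise law is also unknown.

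Our estimator uses the identity of Kotlarski (1967), in the manner of Li and Vuong (1998). It also uses moment corrections of the kind employed for small measurement errors (Chesher, 1991; Evdokimov and Zeleneev, 2023). The lower bounds use moment-matching priors, as in Wang et al. (2008), and the one-sided nature of mixture scores (Lindsay, 1995). For other functionals, it is known that information bounds can be unattainable (Ritov and Bickel, 1990) and that adaptation can have a cost (Efromovich and Low, 1996).

We define and evaluate $V_k$ in §2 and construct the estimator in §3. The main theorems are stated in §4 and discussed in §5. All proofs are in the Appendix.

## 2 High-order orthogonality

All results are conditional on the design, which may change with $n$.

**Assumption 1 (Replication).** The $s(i)$ belong to a fixed finite set $\mathcal S$ with $s_0=\max\mathcal S\ge2$, and $|\{i:s(i)=s\}|/N\to\pi_s>0$ for $s\in\mathcal S$. Thus $\sum_ss\pi_s=1$.

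**Assumption 2 (No hidden replication).** For every sequence $c_n\to0$, only $o(n)$ design points have another design point within distance $c_nn^{-1/p}$.

Assumption 2 is needed only for lower bounds. It holds for grids. It also holds almost surely for a sample from a bounded density: for fixed $c$, the proportion of such points has mean $O(c^p)$ and concentrates by the bounded differences inequality.

Let $\mathcal P$ be the set of centered laws with a finite fourth moment, equipped with the Wasserstein distance $W$ of order four. Write $\iota=\sqrt{-1}$, $e_t(x)=\exp(\iota t^{\mathsf T}x)$, and $\varphi$ for the characteristic function of $P$. A *trigonometric polynomial* is a real-valued finite linear combination of the $e_t$ with rational $t$. For functions $f$ on $\mathbb R^s$ and $a$ on $\mathbb R$, put
$$
Pf=\mathrm Ef(\epsilon_1,\ldots,\epsilon_s),\qquad Df=\sum_{h=1}^s\frac{\partial f}{\partial x_h},\qquad a^\oplus(x)=\sum_{h=1}^sa(x_h),
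$$
$$
f^\flat(x)=\sum_{h=1}^s\{\mathrm Ef(\epsilon_1,\ldots,\epsilon_{h-1},x,\epsilon_{h+1},\ldots,\epsilon_s)-Pf\}.
$$
A *family* $\psi=(\psi_s)_{s\in\mathcal S}$ consists of one function on each $\mathbb R^s$. Families carry the inner product $\langle\psi,\psi'\rangle=\sum_s\pi_sP(\psi_s\psi'_s)$, with norm $\|\cdot\|=\|\cdot\|_P$.

Let $\mathcal A_k(P)$ be the set of families such that each $\psi_s(x)-|x|^2$ is a trigonometric polynomial and
$$
\sum_s\pi_s\psi_s^\flat(x)=x^2-\sigma^2,\tag{3}
$$
$$
P(D^j\psi_s)=0\qquad(j=0,\ldots,k;\ s\in\mathcal S).\tag{4}
$$
Constraint (3) makes $\psi$ an influence function for $\sigma^2$. Constraint (4) says that shifting a whole group by $\Delta$ changes the mean of $\psi_s$ by $O(|\Delta|^{k+1})$. Define
$$
V_k(P)=\inf\{\|\psi\|^2:\psi\in\mathcal A_k(P)\}.
$$
For centered $a$, (3) gives $\langle\psi,a^\oplus\rangle=P(ax^2)$, while $\|a^\oplus\|^2=Pa^2$. Hence $V_k\ge V_1=\mathrm{Var}(\epsilon^2)$, and $V_1$ is attained by $(x^2-\sigma^2)^\oplus$.

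Members of $\mathcal A_k(P)$ can be written down explicitly. For a family $\phi$ of trigonometric polynomials, let
$$
\psi^\phi_s=|x|^2-s\sigma^2+\phi_s-P\phi_s-\Big(\sum_{s'}\pi_{s'}\phi_{s'}^\flat\Big)^\oplus .
$$
This family is centered and satisfies (3). Take a rational $\rho>0$ with $\rho\sigma\le1/2$, so that $|\varphi|\ge1/2$ on $[-\rho,\rho]$. Let $v_l=l\rho/k$, and let $\Lambda_0,\ldots,\Lambda_k$ be the Lagrange polynomials for the nodes $\iota v_0,\ldots,\iota v_k$. Put $u_0=0$ and
$$
u_j(x)=\mathrm{Re}\sum_{l=0}^k\Lambda_l^{(j)}(0)\frac{e^{\iota v_lx}}{\varphi(v_l)}\qquad(j=1,\ldots,k).
$$
Then $Pu_j^{(i)}=j!\,\mathbb 1(i=j)$ for $0\le i\le k$ and $j\ge1$. Define families $\eta^{s,j}$ and an affine map $\Pi=\Pi_{k,\rho,P}$ by
$$
\eta^{s,j}_{s'}=\frac{\mathbb 1(s'=s)}{\pi_s}u_j(x_1)+\frac{\mathbb 1(s'=s_0)}{\pi_{s_0}}\{u_1(x_1)u_{j-1}(x_2)-u_j(x_1)\},
$$
$$
\Pi\phi=\psi^\phi-\sum_s\sum_{j=1}^k\frac{\pi_s}{j!}P(D^j\psi^\phi_s)\,\eta^{s,j}.\tag{5}
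$$

**Proposition 1.** Let $P\in\mathcal P$.

(a) $\Pi\phi\in\mathcal A_k(P)$, and $\Pi(\psi-|x|^2)=\psi$ for every $\psi\in\mathcal A_k(P)$.

(b) If $P_n\to P$ and $\psi\in\mathcal A_k(P)$, there are $\psi^n\in\mathcal A_k(P_n)$ whose frequencies lie in a fixed finite set and whose coefficients converge to those of $\psi$. Hence $\limsup V_k(P_n)\le V_k(P)$.

(c) The law $P_\varsigma=P*\mathrm N(0,\varsigma^2)$ satisfies $V_k(P_\varsigma)\ge V_k(P)$.

Call $P$ *regular* if it has a positive, $k$ times continuously differentiable density $f$ with $b_j=(-1)^jf^{(j)}/f\in L^2(P)$ for $j\le k$. In that case, put
$$
B_{s,j}=\frac{(-D)^jf^{\otimes s}}{f^{\otimes s}},\qquad R_{s,j}=B_{s,j}-b_j^\oplus,\qquad\Gamma_s=\{P(R_{s,i}R_{s,j})\}_{2\le i,j\le k}.
$$
Let $K$ be the block, indexed by $2\le i,j\le k$, of the inverse of $\{P(b_ib_j)\}_{1\le i,j\le k}$.

**Proposition 2.** Let $P\in\mathcal P$ be regular.

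(a) The closure of $\mathcal A_k(P)$ consists of the centered square-integrable families that satisfy (3) and $P(\psi_sB_{s,j})=0$ for all $s$ and $1\le j\le k$. Its element of least norm has the form
$$
\psi_s^*=a^\oplus+\sum_{j=1}^k\lambda_{s,j}B_{s,j},\qquad a\in L^2(P),\quad Pa=0,\quad P(ax^2)=V_k.\tag{6}
$$

(b) For $k\ge2$,
$$
V_k=\mathrm{Var}(\epsilon^2)-4K_{22}+4\Big[\Big\{\sum_{s\ge2}s\pi_s(K+s\Gamma_s^{-1})^{-1}\Big\}^{-1}\Big]_{22}.\tag{7}
$$

For a balanced design with $s$ replicates, (7) gives
$$
V_2=\mathrm{Var}(\epsilon^2)+\frac{2}{(s-1)I^2},
$$
where $I=Pb_1^2$ is the Fisher information for location. The pooled sample variance has $\sigma^4$ in place of $I^{-2}$.

**Example 2.** For centered standard Gumbel noise,
$$
V_k=\frac{11\pi^4}{90}+\sum_{j=2}^k\Big(\frac2j\sum_{l=1}^{j-1}\frac1l\Big)^2\frac{\alpha_j}{1-\alpha_j},\qquad\alpha_j=\sum_s\frac{s^2\pi_s}{\binom{s+j-1}{j}}.\tag{8}
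$$
So $V_k$ is strictly increasing in $k$. Table 1 lists some values.

*Table 1. The constants $V_k$ for Gumbel noise. The quadratic bound $V_{\mathrm Q}$ is defined in Theorem 4.4.*

| Observations in pairs | $V_1$ | $V_2$ | $V_3$ | $V_4$ | $V_5$ | $V_6$ | $V_{\mathrm Q}$ |
|---|---|---|---|---|---|---|---|
| 100% | 11.9 | 13.9 | 14.9 | 15.5 | 15.8 | 16.0 | 17.3 |
| 10%, the rest unreplicated | 11.9 | 40.9 | 59.9 | 73.1 | 82.8 | 90.3 | 173.2 |

## 3 Differencing with a data-driven order

Fix any integer $r\ge0$. From now on, $0<\beta\le r+1$ and $0\le\beta_0\le\beta$. The estimator depends on $r$, on $\beta_0$, and on an integer $\nu$ that will grow slowly. If $\beta_0=0$, it is built with $1/\nu$ in place of $\beta_0$. Put
$$
\rho=1/(8\nu),\qquad\tau_n=\exp\{(\log n)^{1/2}\},\qquad\delta=\tau_nn^{-\beta_0/p}.
$$
Any quantity that is undefined for the observed data is set to zero.

**Inter-group differencing.** Let $m=\lceil\log n\rceil$, and divide $[0,1]^p$ into $\lfloor(n/m^2)^{1/p}\rfloor^p$ equal cubes. Split the design points of each cube into *cells* of exactly $m$ points, discarding the remainder. In each cell, let $\Omega$ be the hat matrix for polynomials of degree at most $r$.

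Retain the point $i$ if $\Omega_{ii}\le m^{-1/2}$. For a retained $i$, let $w_{il}=\Omega_{il}/(1-\Omega_{ii})$ for the other points $l$ of its cell, and $w_{il}=0$ otherwise. Form
$$
Z_{h,i}=Y_{h,i}-\sum_lw_{il}Y_{1,l}=\epsilon_{h,i}+\Delta_i-\xi_i,
$$
where $\Delta_i=g(X_i)-\sum_lw_{il}g(X_l)$ and $\xi_i=\sum_lw_{il}\epsilon_{1,l}$. Write $Z_i$ and $\epsilon_i$ for the vectors of group $i$, and $\mathrm{av}_s$ for the average over retained groups of size $s$.

**Lemma 3.1.** All but $o(n)$ points are retained. With $i$ ranging over retained points, $\max_i|w_i|\to0$, and for large $n$,
$$
\sum_{i\in\text{cell}}|w_i|^2\le C\quad\text{in every cell},\qquad\sum_l\Big(\sum_i|w_{il}|\Big)^2\le Cn.\tag{9}
$$
For large $n$, every $g\in\mathcal G(\beta,L)$ satisfies $\max_i|\Delta_i|\le\tau_nn^{-\beta/p}$.

**Intra-group differencing.** The replicates separate the noise from the common shift $\Delta_i-\xi_i$. For $|v|\le\rho$, estimate $\kappa=\log\varphi$ by $\hat\kappa(v)=\iota\int_0^v\hat a_1(u)/\hat a_0(u)\,du$, where
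$$
\hat a_1(v)=\mathrm{av}_{s_0}(Z_{1,i}-Z_{2,i})(e^{\iota vZ_{1,i}}-1),\qquad\hat a_0(v)=\mathrm{av}_{s_0}e^{\iota vZ_{1,i}}.
$$
For $t\in\mathbb R^s$ and $\bar t=\sum_ht_h$, the following statistic corrects for $\xi_i$:
$$
\hat\Phi_s(t)=\mathrm{av}_s\exp\Big\{\iota t^{\mathsf T}Z_i-\sum_l\hat\kappa(-\bar tw_{il})\Big\}.
$$
To correct for $\Delta_i$ up to order $k$, let $\hat Q_{s,k}$ be the polynomial of degree at most $k$ with
$$
\hat Q_{s,k}(\iota v_l)=\hat\Phi_s(v_l,0,\ldots,0)\,e^{-\hat\kappa(v_l)}\qquad(l=0,\ldots,k).
$$
Let $\tilde\sigma^2$ be the average sample variance of the groups of size $s_0$. Define a linear functional $\hat{\mathbb P}_s$, which depends on $k$, by
$$
\hat{\mathbb P}_se_t=\frac{\hat\Phi_s(t)}{\hat Q_{s,k}(\iota\bar t)},\qquad\hat{\mathbb P}_s|x|^2=\mathrm{av}_s(|Z_i|^2-s\tilde\sigma^2|w_i|^2)-s\hat Q_{s,k}''(0).
$$
It reproduces the empirical distribution of the unobserved noise vectors, up to errors in the $k$ directions that (4) annihilates.

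**Lemma 3.2.** Fix $\nu$, $k$ and $\beta_0>0$. The following statements hold uniformly over $P\in\mathcal P$ with $Px^4\le\nu^4$, and over $g$ with $\max_i|\Delta_i|\le\delta$ and $\max_s\mathrm{av}_s|\Delta_i|^{k+1}\le3n^{-1/2}/\tau_n$.

(a) $\hat Q^{(j)}_{s,k}(0)=\mathrm{av}_s\Delta_i^j+O_p(n^{-1/2})$ for $2\le j\le k$.

(b) There are $\zeta_{s,j}=O_p(n^{-1/2})$ such that, for $f=|x|^2$ and for each fixed $f=e_t$,
$$
\hat{\mathbb P}_sf=\mathrm{av}_sf(\epsilon_i)+\sum_{j=1}^k\zeta_{s,j}P(D^jf)+o_p(n^{-1/2}).
$$

**The estimator of order $k$.** Put $\hat\varphi(v)=\sum_s\pi_s\hat{\mathbb P}_s(e_v^\oplus)$. Define $\hat Pe_t=\prod_h\hat\varphi(t_h)$, extend $\hat P$ linearly, and let
$$
T_k(\phi)=\mathrm{Re}\sum_s\pi_s\{\hat{\mathbb P}_s(|x|^2+\phi_s)-\hat P\phi_s\}.\tag{10}
$$
Enumerate as $\phi^1,\phi^2,\ldots$ the families whose only nonzero component is $\cos(t^{\mathsf T}x)$ or $\sin(t^{\mathsf T}x)$ with rational $t$. For $c\in\mathbb R^\nu$, write $\phi_c=\sum_{l\le\nu}c_l\phi^l$. For a centered law $P$ with $\sigma\le2\nu$, let $\psi_{k,P}=\Pi_{k,\rho,P}\phi_c$, where $c$ minimizes the quadratic function
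$$
\|\Pi_{k,\rho,P}\phi_c\|_P^2+|c|^2/\nu.\tag{11}
$$
Let $\tilde P$ be the centered empirical law of the $Z_{1,i}$ in retained groups of size $s_0$. Set $T_k=T_k(\psi_{k,\tilde P}-|x|^2)$.

**Selection of the order.** Let $\bar k=2\lceil p/(4\beta_0)\rceil$. For even $j$, put $M_j=\max_s\mathrm{av}_s\Delta_i^j$, with $M_0=1$. For $1\le k\le\bar k$, define
$$
U_k=n^{1/2}\tau_n\min\{\delta^{k+1-j}M_j:\ 0\le j\le k,\ j\text{ even}\}.\tag{12}
$$
If $\max_i|\Delta_i|\le\delta$ and $U_k\le3$, then $g$ meets the conditions of Lemma 3.2, so order $k$ is safe.

Define $\hat U_k$ by (12) with $M_j$ replaced by $\max_s|\hat Q^{(j)}_{s,\bar k}(0)|$. Put $\hat\theta_k=\min\{1,(2-\hat U_k)_+\}$ for $k<\bar k$ and $\hat\theta_{\bar k}=1$. With the weights $\hat\omega_k=\hat\theta_k\prod_{j<k}(1-\hat\theta_j)$, let
$$
T=\sum_{k=1}^{\bar k}\hat\omega_kT_k,\qquad\hat V=\Big\|\sum_{k=1}^{\bar k}\hat\omega_k\psi_{k,\tilde P}\Big\|^2_{\tilde P}.
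$$
The proposed estimator $\hat\sigma^2(\beta_0)$ is the point of the interval $\tilde\sigma^2\pm\nu N^{-1/2}$ nearest to $T$. We take $\nu=\nu_n\to\infty$, chosen in §A.1 from the design, $r$ and $\beta_0$ alone.

## 4 Theory

An estimator $T$ is *$\beta_0$-unbiased* if $N^{1/2}\{\mathrm E_{g_n,P_n}T-\sigma^2(P_n)\}\to0$ whenever $P_n$ converges in $\mathcal P$ and $g_n\in\mathcal G(\beta,L)$ for some fixed $\beta\ge\beta_0$ and $L$. Its local risk is
$$
\overline{\mathcal R}(T;P,\beta,L)=\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{P'\in\mathcal P:\,W(P',P)\le\eta}\ \sup_{g\in\mathcal G(\beta,L)}N\,\mathrm E_{g,P'}\{T-\sigma^2(P')\}^2.
$$
Define $\underline{\mathcal R}$ in the same way with $\liminf$. The first two theorems are the main result. They require no density for the noise and exclude no exponents.

**Theorem 4.1.** Under Assumption 1, $\hat\sigma^2(\beta_0)$ is $\beta_0$-unbiased. For every $P\in\mathcal P$, $\beta\ge\beta_0$ and $L>0$,
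$$
\overline{\mathcal R}\{\hat\sigma^2(\beta_0);P,\beta,L\}\le V_{k(\beta,\beta_0)}(P).
$$
If also $V_1(P)>0$, $P_n\to P$ and $g_n\in\mathcal G(\beta,L)$, then $\hat V\le V_{k(\beta,\beta_0)}(P)+o_p(1)$ and
$$
(N/\hat V)^{1/2}\{\hat\sigma^2(\beta_0)-\sigma^2(P_n)\}\to\mathrm N(0,1)\quad\text{in distribution}.
$$

**Theorem 4.2.** Under Assumptions 1 and 2, every $\beta_0$-unbiased estimator $T$ satisfies
$$
\underline{\mathcal R}(T;P,\beta,L)\ge V_{k(\beta,\beta_0)}(P)
$$
for every $P\in\mathcal P$, $\beta\ge\beta_0$ and $L>0$.

In particular, $\hat\sigma^2(0)$ needs no lower bound on the smoothness. It is asymptotically unbiased on all the Hölder classes, and its constant $V_{2\lceil p/(4\beta)\rceil}$ is the best possible under that requirement for all $\beta$ at once.

The bound of two extra orders in (2) comes from positivity. The least favorable perturbation of the distribution of the values $g(X_i)$ is essentially a divided difference, whose coefficients alternate in sign. Its negative coefficients must fall on values that the smoother class already produces. This leaves only the two extreme nodes free to take the larger values available in the rougher class.

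We next drop the unbiasedness requirement. Call an estimator *minimax at $\beta$* if $\overline{\mathcal R}(T;P,\beta,L)\le V_{k(\beta,\beta)}(P)$ for all $P$ and $L$. Note that $k(\beta,\beta)=\max\{1,\lfloor p/(2\beta)\rfloor\}$.

**Theorem 4.3.** Suppose Assumptions 1 and 2 hold.

(i) If $p/(2\beta)$ is not an integer, every estimator satisfies $\underline{\mathcal R}(T;P,\beta,L)\ge V_{k(\beta,\beta)}(P)$. Thus $V_{k(\beta,\beta)}(P)$ is the exact local minimax constant.

(ii) Let $0<\beta_0<\beta$, with $i\beta+j\beta_0\ne p/2$ for all integers $i,j\ge0$. An estimator that is minimax at both $\beta$ and $\beta_0$ exists if and only if $k(\beta,\beta_0)=k(\beta,\beta)$. Moreover, if $T$ is minimax at $\beta$ and $V_{k(\beta,\beta)}(P)<V_{k(\beta,\beta_0)}(P)$, then $\underline{\mathcal R}(T;P,\beta_0,L)=\infty$.

For example, let $p=5$ and $\beta=1$. One estimator attains the minimax constants $V_2$ at $\beta$ and $V_4$ at $\beta_0=0.6$. For $\beta_0=0.4$ and Gumbel noise, every estimator that is minimax at $\beta$ loses the root-$N$ rate at $\beta_0$.

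The last theorem covers all quadratic forms whose matrix is determined by the design. These include the estimators of Lee and Chan (2026) with design-based difference sequences.

**Theorem 4.4.** Suppose Assumptions 1 and 2 hold and $\sigma^2>0$. Let
$$
V_{\mathrm Q}(P)=\Big\{\sum_{s\ge2}\frac{s\pi_s}{\mathrm{Var}(\epsilon^2)+2\sigma^4/(s-1)}\Big\}^{-1}.
$$
If $\beta<p/4$, every $T=Y^{\mathsf T}AY$ with nonrandom $A$ satisfies $\underline{\mathcal R}(T;P,\beta,L)\ge V_{\mathrm Q}(P)$. For each $k\ge2$, $V_k(P)\le V_{\mathrm Q}(P)$, with equality if and only if $P$ is normal.

## 5 Extensions and discussion

First, the theory also describes smooth functions with a high signal-to-noise ratio, the setting emphasized by Lee and Chan (2026). For $p=1$, replace $\mathcal G(\beta,L)$ by $\mathcal G(r+1,Ln^{r+1-\beta})$. The proofs use the class only through the last claim of Lemma 3.1 and the heights of the bumps in §A.2. The former is unchanged, and the latter change only by a power of $c_n$. So all four theorems continue to hold.

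Second, unreplicated observations can be useful however rough $g$ is. They contribute nothing to $V_{\mathrm Q}^{-1}$, but they carry information on the shape of $P$. Table 1 shows that the gain can exceed a factor of four.

Third, the results are asymptotic. The sequence $\nu_n$ comes from a diagonal argument, and we have not studied finite-sample performance. Theorem 4.3 does not give the unrestricted minimax constant at critical exponents. Unbounded group sizes and vanishing proportions of replicates are not covered.

## Appendix A: Proofs

The proofs of the propositions and lemmas, in §§A.5–A.8, do not use the theorems.

### A.1 Proof of Theorem 4.1

Write $S(\psi)=N^{1/2}\sum_s\pi_s\mathrm{av}_s\psi_s(\epsilon_i)$. For centered $\psi$, it has mean zero and variance $\{1+o(1)\}\|\psi\|^2$. In Steps 1 and 2, $\nu$ and $\beta_0>0$ are fixed, and all orders are uniform over $Px^4\le\nu^4$ and $\max_i|\Delta_i|\le\delta$.

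*Step 1: a fixed order.* Suppose $U_k\le3$. Lemma 3.2(b) gives $\hat\varphi(v)=\varphi(v)+O_p(n^{-1/2})$. Linearizing the product $\hat Pe_t$ and using $\hat{\mathbb P}_s1=1$, we get
$$
\hat P\phi_s=P\phi_s+\sum_{s'}\pi_{s'}\hat{\mathbb P}_{s'}\{(\phi_s^\flat)^\oplus\}+O_p(n^{-1}).
$$
Hence $T_k(\phi)-\sigma^2=\mathrm{Re}\sum_s\pi_s\hat{\mathbb P}_s\psi^\phi_s+O_p(n^{-1})$. If $\phi=\psi-|x|^2$ with $\psi\in\mathcal A_k(P)$, then $\psi^\phi=\psi$, and (4) removes the terms in $\zeta_{s,j}$. Therefore
$$
N^{1/2}\{T_k(\psi-|x|^2)-\sigma^2\}=S(\psi)+o_p(1),\tag{13}
$$
uniformly over such $\psi$ with bounded coefficients and frequencies in a fixed finite set.

By (5), the frequencies of $\psi_{k,P}$ lie in a fixed finite set. Apart from the additive term $Px^4$, the coefficients of the quadratic (11) are polynomials in finitely many bounded quantities of the forms $Pe_v$, $P(x^2e_v)$ and $1/\varphi(\pm v_l)$. Its Hessian is at least $2/\nu$ times the identity. So the coefficients of $\psi_{k,P}$ are bounded and uniformly continuous in these quantities.

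The $W$-distance between $\tilde P$ and the empirical law of the corresponding $\epsilon_{1,i}$ is $o_p(1)$, because $\delta\to0$ and $\mathrm E\xi_i^4\le C|w_i|^4$. By Chebyshev's inequality, the coefficients of $\psi_{k,\tilde P}-\psi_{k,P}$ are then $o_p(1)$. In (10) they multiply the terms $\hat{\mathbb P}_se_t-\hat Pe_t=O_p(n^{-1/2})$. Thus (13) yields
$$
N^{1/2}(T_k-\sigma^2)=S(\psi_{k,P})+o_p(1)\qquad\text{if }U_k\le3.\tag{14}
$$

*Step 2: the weights.* We have $U_{\bar k}\le n^{1/2}\tau_n\delta^{\bar k+1}\to0$, so Lemma 3.2(a) applies at order $\bar k$. Every term in (12) contains at least one factor $\delta$. Hence
$$
\hat U_k-U_k=O_p(\tau_n\delta)=o_p(1).
$$
It follows that $\hat\omega_k=\omega_k+o_p(1)$, where the nonrandom weights $\omega_k$ are computed from the $U_k$. If $U_k>3$, then $\omega_k=0$, and $\hat\omega_k=0$ with probability tending to one. Put $\psi=\sum_k\omega_k\psi_{k,P}$. By (14) and the continuity established in Step 1,
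$$
N^{1/2}(T-\sigma^2)=S(\psi)+E_1,\qquad\hat V-\tilde Px^4=\|\psi\|^2-Px^4+E_2,\tag{15}
$$
where $E_1$ and $E_2$ are $o_p(1)$. Also $\sup_x|\psi_s(x)-|x|^2|\le C_\nu$.

*Step 3: the choice of $\nu_n$.* By uniformity, there is a sequence $\nu_n\to\infty$, depending on neither $P$ nor $g$, such that for large $n$,
$$
\nu_n\le\log\log n,\qquad C_{\nu_n}\le n^{1/4},\qquad\sup\Pr(|E_1|+|E_2|>1/\nu_n)\le\nu_n^{-3}.
$$
The supremum is over the set in Steps 1 and 2 with $\nu=\nu_n$. If $\beta_0=0$, those steps are applied with $1/\nu$ in place of $\beta_0$.

Now let $P_n\to P$, $g_n\in\mathcal G(\beta,L)$ and $k=k(\beta,\beta_0)$. By Lemma 3.1, $(P_n,g_n)$ eventually lies in that set, and $M_j\le\tau_n^jn^{-j\beta/p}$. We claim that $U_k\to0$.

- If $k=q+2$, take $j=k$ in (12). Since $k\beta\ge p/2$, we get $U_k\le\tau_n^{k+1}\delta\to0$.
- Otherwise $q\beta+(k+1-q)\beta_0>p/2$ by (2), and taking $j=q$ gives $U_k\to0$.

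So eventually $\omega_j=0$ for all $j>k$.

For $j\le k$, take any member of $\mathcal A_j(P)$ and the families $\psi^n$ of Proposition 1(b). For large $n$, $\psi^n-|x|^2=\phi_c$ with $c$ bounded, and $\Pi\phi_c=\psi^n$. Comparing values of (11) shows that $\limsup\|\psi_{j,P_n}\|_{P_n}^2\le V_j(P)$. By convexity,
$$
\limsup\|\psi\|_{P_n}^2\le V_k(P).\tag{16}
$$

*Step 4: risk, bias and normality.* Put $S_0=N^{1/2}\{\tilde\sigma^2-\sigma^2(P_n)\}$ and $X=N^{1/2}\{\hat\sigma^2(\beta_0)-\sigma^2(P_n)\}$. Then $X$ is the projection of $S(\psi)+E_1$ onto $[S_0-\nu_n,S_0+\nu_n]$. This interval contains zero when $|S_0|\le\nu_n$, so
$$
|X|\le|S(\psi)|+\min(|E_1|,2\nu_n)+2|S_0|\mathbb 1(|S_0|>\nu_n).
$$
The second term tends to zero in $L^2$ by Step 3. The variables $\epsilon^4$ are uniformly integrable under $P_n$. Hence $S_0$ is asymptotically normal with converging variance, and the third term also tends to zero in $L^2$. Now (16) gives $\limsup\mathrm EX^2\le V_k(P)$. Since $P_n$ and $g_n$ were arbitrary, the risk bound follows.

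The difference $X-S(\psi)$ tends to zero in probability and is bounded in $L^2$. So $\mathrm EX\to0$, which proves unbiasedness.

Finally, $|\psi_s(x)|\le|x|^2+n^{1/4}$, so $S(\psi)$ satisfies Lindeberg's condition. Also $\|\psi\|^2\ge V_1(P_n)\to V_1(P)$ and $\tilde Px^4-P_nx^4=o_p(1)$. The remaining claims follow from (15) and (16). ∎

### A.2 Proof of Theorem 4.2

If $\beta_0=0$, replace it by a small positive value with the same $k=k(\beta,\beta_0)$. Every neighborhood of $P$ contains a neighborhood of some $P_\varsigma$. By Proposition 1(c), we may therefore assume that $P$ itself is the law of $\epsilon'+\varsigma Z$, with $Z$ standard normal and independent of $\epsilon'$.

The ratio $f(\cdot-x)/f$ is then the conditional expectation of $\exp\{xZ/\varsigma-x^2/(2\varsigma^2)\}$ given $\epsilon'+\varsigma Z$. So $P$ is regular to every order. For the same reason, $F_x(u)=\prod_{h\le s}f(u_h-x)/f(u_h)$ satisfies
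$$
\Big\|F_x-1-\sum_{j=1}^k\frac{x^j}{j!}B_{s,j}\Big\|_{L^2(P^{\otimes s})}\le C|x|^{k+1}\qquad(|x|\le1).\tag{17}
$$

*Step 1: regression functions.* Let $c_n\to0$ and $b=c_nn^{-1/p}$. Call $i$ *isolated* if no other design point is within distance $b$ of $X_i$. All but $o(n)$ points are isolated. Fix a smooth $\chi$ supported in the ball of radius $1/2$, with $\chi(0)=1$, and consider
$$
g=\sum_{i\text{ isolated}}x_i\,\chi\{(\cdot-X_i)/b\}.
$$
It equals $x_i$ at isolated points and zero at the other design points. Its Hölder constant of order $\beta$ is at most $Cb^{-\beta}\max_i|x_i|$, and likewise for $\beta_0$.

Put $z=c_0b^\beta$ and $y=(2q+2)c_0b^{\beta_0}$. For a small constant $c_0$, we have $g\in\mathcal G(\beta,L)$ if all $|x_i|\le(q+1)z$, and $g\in\mathcal G(\beta_0,L)$ if all $|x_i|\le y$.

Let $G$ be uniform on $\{0,z,\ldots,(q+1)z\}$. Let $\mathbb Q_0$ be the law of the data when the $x_i$ are drawn independently from $G$ and the noise law is $P$.

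*Step 2: perturbations.* Let $\gamma_s=a^\oplus+\sum_{j=1}^k\lambda_{s,j}B_{s,j}$, where $a\in L^2(P)$ is centered. If all $\lambda_{s,j}$ vanish, put $H_s=0$. Otherwise we shall have $k\ge2$, and we take the $k+1$ nodes
$$
0,z,\ldots,qz,\qquad\text{together with }y\text{ if }k\ge q+1,\quad\text{and }-y\text{ if }k=q+2.
$$
Let $H_s$ be the signed measure on these nodes with total mass zero and $\int x^j\,dH_s=j!\lambda_{s,j}$ for $1\le j\le k$. Its mass at a node $x$ is $\sum_j\lambda_{s,j}\Lambda_x^{(j)}(0)$, where $\Lambda_x$ is the Lagrange polynomial of that node. Therefore
$$
H_s\{x\}=\frac{k!\lambda_{s,k}+O(y)}{\prod_{x'\ne x}(x-x')}.\tag{18}
$$
The masses are $O(z^{-q}y^{q-k})$ at $0,\ldots,qz$ and $O(y^{-k})$ at $\pm y$. Hence $\int|x|^{k+1}d|H_s|=O(y)\to0$.

The denominator in (18) is positive at $y$. It is also positive at $-y$, since that node occurs only for even $k$. Consequently $G+tN^{-1/2}H_s$ is a probability measure for large $n$, provided that
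$$
\lambda_{s,k}>0,\qquad t>0,\qquad tN^{-1/2}b^{-\{q\beta+(k-q)\beta_0\}}\to0.\tag{19}
$$

Choose centered $a_n\to a$ in $L^2(P)$ with supremum norms and Lipschitz constants at most $\log n$. Let $\mathbb Q_{t,\gamma}$ be the law of the data when the $x_i$ are drawn independently from $G+tN^{-1/2}H_{s(i)}$ and the noise has density $(1+tN^{-1/2}a_n)f$.

Moving the mean of this noise into $g$ does not affect membership of the Hölder classes. The recentered noise law $P_{n,t}$ tends to $P$, and uniformly for bounded $t$,
$$
N^{1/2}\{\sigma^2(P_{n,t})-\sigma^2(P)\}=t\{P(ax^2)+o(1)\}.\tag{20}
$$

*Step 3: likelihood ratios.* Under $\mathbb Q_0$, an isolated group has density $\bar F=\int F_x\,dG$ with respect to $P^{\otimes s}$. Here $\bar F\ge1/(q+2)$ and $\bar F\to1$ in $L^2$. Under $\mathbb Q_{t,\gamma}$, its density is $\bar F+tN^{-1/2}\gamma_{n,s}$, where
$$
\gamma_{n,s}(u)=\int F_x(u)\,H_s(dx)+\int F_x(u)\Big\{\sum_ha_n(u_h-x)+O\Big(\frac{\log^2n}{N^{1/2}}\Big)\Big\}(G+tN^{-1/2}H_s)(dx).
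$$
By (17), and because $y\log n\to0$, we have $\gamma_{n,s}\to\gamma_s$ in $L^2$.

The likelihood ratio $\mathcal L_{t,\gamma}=d\mathbb Q_{t,\gamma}/d\mathbb Q_0$ is thus a product of independent factors $1+tN^{-1/2}\gamma_{n,s}/\bar F$. Under $\mathbb Q_0$, the variables $\gamma_{n,s}/\bar F$ are centered and have uniformly integrable squares. Their covariances are $P(\gamma_{n,s}\gamma'_{n,s}/\bar F)\to P(\gamma_s\gamma'_s)$. The $o(n)$ other groups give factors of the same kind with $\bar F=1$ and $H_s=0$, and are negligible. If $t=t_n\to0$, it follows that
$$
\mathrm E_0(\mathcal L_{t,\gamma}\mathcal L_{t,\gamma'})=1+t^2\{\langle\gamma,\gamma'\rangle+o(1)\}.\tag{21}
$$
If $t$ is fixed, the usual expansion of the logarithm gives
$$
\log\mathcal L_{t,\gamma}=tS_n(\gamma)-t^2\|\gamma\|^2/2+o_p(1).\tag{22}
$$
Here $S_n(\gamma)=N^{-1/2}\sum_{i\text{ isolated}}(\gamma_{s(i)}/\bar F)(Y_{1,i},\ldots,Y_{s(i),i})$ is linear in $\gamma$ and asymptotically $\mathrm N(0,\|\gamma\|^2)$.

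*Step 4: the bound.* We use the argument of Chapman and Robbins (1951), with two alternatives. Take $\psi^*$ from (6). For $k\ge2$, let $\gamma_s^-=MB_{s,k}$ and $\gamma^+=\psi^*+\gamma^-$, with $M$ so large that the coefficients of all $B_{s,k}$ are positive in both. For $k=1$, let $\gamma^-=0$ and $\gamma^+=\psi^*=(x^2-\sigma^2)^\oplus$.

Let $\vartheta_n$ be the supremum of $N^{1/2}$ times the absolute bias of $T$, over $g\in\mathcal G(\beta_0,L)$ and the noise laws $P_{n,t}$ with $|t|\le1$. These laws do not depend on $c_n$, and unbiasedness gives $\vartheta_n\to0$. Put $t=\max(\vartheta_n^{1/2},n^{-1})$ and $c_n=t^{1/p}$. For $k\ge2$, (2) gives $q\beta+(k-q)\beta_0\le p/2$. The last expression in (19) is then $O(t^{1/2})$, so (19) holds.

Write $X=N^{1/2}\{T-\sigma^2(P)\}$. By (6) and (20), and then by the Cauchy–Schwarz inequality and (21),
$$
t\{V_k+o(1)\}=\mathrm E_0\{X(\mathcal L_{t,\gamma^+}-\mathcal L_{t,\gamma^-})\}\le(\mathrm E_0X^2)^{1/2}\,t\,\{V_k+o(1)\}^{1/2}.
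$$
Hence $\liminf\mathrm E_0X^2\ge V_k$. Since $\mathbb Q_0$ is a mixture over $\mathcal G(\beta,L)$, the theorem follows. ∎

### A.3 Proof of Theorem 4.3

We use the local asymptotic minimax theorem and its uniqueness statement (Hájek, 1972; van der Vaart, 1998, Chapter 8). Suppose that, for all real $t$,
$$
\log(d\mathbb Q_{n,t}/d\mathbb Q_{n,0})=tS_n-t^2V/2+o_p(1),
$$
where $S_n\to\mathrm N(0,V)$ and $V>0$. Then any statistics $X_n$ satisfy
$$
\sup_{J\text{ finite}}\liminf_n\max_{t\in J}\mathrm E_t(X_n-tV)^2\ge V.
$$
If $\limsup_n\mathrm E_t(X_n-tV)^2\le V$ for every $t$, then $X_n-S_n\to0$ in $\mathbb Q_{n,0}$-probability.

Put $k_1=k(\beta,\beta)$ and $c_n=1/\log n$.

(i) As in §A.2, we may assume that $P$ has a normal component. Use the construction there at order $k_1$, with $\gamma=\psi^*$ and the nodes $0,z,\ldots,k_1z$. If $k_1=1$, take $H_s=0$. Otherwise $k_1\le q+1$ and $k_1\beta<p/2$. So all nodes are atoms of $G$, and by (18) the perturbations of their masses are $O(N^{-1/2}z^{-k_1})=o(1)$. Also $\int|x|^{k_1+1}d|H_s|=O(z)$.

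Thus (20) and (22) hold for every real $t$, with $P(ax^2)=\|\gamma\|^2=V_{k_1}$. Every $\mathbb Q_{t,\gamma}$ is a mixture over $\mathcal G(\beta,L)$, and the lower bound follows. Theorem 4.1 with $\beta_0=\beta$ shows that it is attained.

(ii) Put $k=k(\beta,\beta_0)\ge k_1$. If $k=k_1$, then $\hat\sigma^2(\beta_0)$ is minimax at both exponents by Theorem 4.1.

Now suppose that $T$ is minimax at $\beta$ and $V_{k_1}(P)<V_k(P)$. By Proposition 1(b) and (c), this inequality persists at $P_\varsigma$ for small $\varsigma$. So we may again assume that $P$ has a normal component. Let $\psi^*$ be the optimal family of order $k_1$. Applying the uniqueness statement to the experiment in (i) gives
$$
X=N^{1/2}(T-\sigma^2)=S_n(\psi^*)+o_p(1)\quad\text{under }\mathbb Q_0.
$$
Since $V_{k_1}<V_k$, Proposition 2(a) shows that $P(\psi_s^*B_{s,j})\ne0$ for some $s$ and some $j\le k$. Hence there is $\gamma_s=\sum_{j\le k}\lambda_{s,j}B_{s,j}$ with all $\lambda_{s,k}>0$ and $\langle\psi^*,\gamma\rangle\ne0$.

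By hypothesis $q\beta+(k-q)\beta_0<p/2$, so (19) holds for every fixed $t>0$. By (22) and Le Cam's third lemma, $X\to\mathrm N(t\langle\psi^*,\gamma\rangle,V_{k_1})$ under $\mathbb Q_{t,\gamma}$. This law is a mixture over $\mathcal G(\beta_0,L)$ with noise law $P$. Letting $t\to\infty$ shows that the risk is infinite.

If $k>k_1$, the Gumbel law satisfies $V_{k_1}<V_k$ by (8). So no estimator is minimax at both exponents. ∎

### A.4 Proof of Theorem 4.4

*The lower bound.* Since $V_{\mathrm Q}$ is continuous, we may replace $P$ by $P_\varsigma$, so that $\mathrm{Var}(\epsilon^2)>0$. Take $A$ symmetric, and consider a subsequence along which the normalized risk is bounded. At $g=0$,
$$
\mathrm ET=\sigma^2\mathrm{tr}(A),\qquad\mathrm{Var}(T)=\mathrm{Var}(\epsilon^2)\sum_jA_{jj}^2+2\sigma^4\sum_{j\ne l}A_{jl}^2.
$$
So $\mathrm{tr}(A)=1+O(N^{-1/2})$ and $\sum_{j,l}A_{jl}^2=O(N^{-1})$.

Use the isolated points and the height $z$ of §A.2, with $c_n=1/\log n$. Let $d_s$ and $o_s$ be the sums of the diagonal and the within-group off-diagonal entries of $A$ over isolated groups of size $s$. The other groups contribute $o(1)$ to the trace, by the Cauchy–Schwarz inequality. Hence $\sum_sd_s\to1$.

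Give the isolated groups of size $s$ independent symmetric means $\pm z$, and the other groups mean zero. This adds $z^2(d_s+o_s)$ to the average bias. Since $N^{1/2}z^2\to\infty$, we must have $d_s+o_s\to0$. In particular $d_1\to0$ if $1\in\mathcal S$. Two further applications of the Cauchy–Schwarz inequality give, at $g=0$,
$$
N\,\mathrm{Var}(T)\ge\sum_{s\ge2}\frac{d_s^2}{s\pi_s}\Big\{\mathrm{Var}(\epsilon^2)+\frac{2\sigma^4}{s-1}\Big\}+o(1)\ge V_{\mathrm Q}+o(1).
$$

*The comparison.* Return to an arbitrary $P$ with $\sigma^2>0$. For $s\ge2$, let $\mathrm v_s(x)$ be the sample variance of $x\in\mathbb R^s$, and put $\psi^{\mathrm Q}_s=V_{\mathrm Q}(\mathrm v_s-\sigma^2)/\mathrm{Var}(\mathrm v_s)$. Put $\psi_1^{\mathrm Q}=0$. This family satisfies (3) and (4), and $\|\psi^{\mathrm Q}\|^2=V_{\mathrm Q}$.

In $\psi^{\mathrm Q}-|x|^2$, replace each $x_h$ by $\sin(tx_h)/t$, and let $t\to0$ through the rationals. The resulting trigonometric polynomials converge in $L^2$, together with all their partial derivatives. By (5), their images under $\Pi$ converge to $\psi^{\mathrm Q}$. So $\psi^{\mathrm Q}$ lies in the closure of $\mathcal A_k(P)$, and $V_k\le V_{\mathrm Q}$.

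Suppose equality holds. Then $\psi^{\mathrm Q}$ is orthogonal to all differences of members of $\mathcal A_k(P)$. Let $u$ be a trigonometric polynomial with $Pu^{(j)}=0$ for $0\le j\le k$. Adding $u(x_1)u(x_2)$ to component $s_0$ preserves (3) and (4). Its inner product with $\psi^{\mathrm Q}$ is a nonzero multiple of $\{P(xu)\}^2$, so $P(xu)=0$.

The functional $u\mapsto P(xu)$ is therefore a linear combination of the functionals $u\mapsto Pu^{(j)}$ with $j\le k$. Taking $u=e_t$ shows that $\varphi'$ equals a polynomial times $\varphi$, for rational and hence for all $t$. Thus $\varphi$ is the exponential of a polynomial. By the theorem of Marcinkiewicz (1939), such a characteristic function is normal.

Conversely, let $P$ be normal. The $b_j$ are then Hermite polynomials, and all matrices in (7) are diagonal. We have $K_{22}=\sigma^4/2$ and $s(\Gamma_s^{-1})_{22}=\sigma^4/\{2(s-1)\}$. Hence $V_k=2\sigma^4/\sum_s(s-1)\pi_s=V_{\mathrm Q}$. ∎

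### A.5 Proof of Proposition 1

(a) Each $\eta^{s,j}$ is centered and satisfies $\sum_{s'}\pi_{s'}(\eta^{s,j}_{s'})^\flat=0$. So $\Pi\phi$ is centered and satisfies (3).

For $j\ge2$ and $i\le k$, Leibniz's rule gives $PD^i\{u_1(x_1)u_{j-1}(x_2)-u_j(x_1)\}=0$. Hence the term $(s,j)$ in (5) enforces the constraint $(s,j)$ in (4) and changes no other. The terms with $j=1$ enforce the constraints $(s,1)$ for $s\ne s_0$, and otherwise affect only $(s_0,1)$. That last constraint holds automatically, because (3) implies $\sum_s\pi_sP(D\psi_s)=2Px=0$.

If $\phi=\psi-|x|^2$ with $\psi\in\mathcal A_k(P)$, then $\psi^\phi=\psi$ and all corrections in (5) vanish.

(b) Fix a sufficiently small rational $\rho$ and take $\psi^n=\Pi_{k,\rho,P_n}(\psi-|x|^2)$. The coefficients in (5) are continuous in $P$, and the fourth moments converge.

(c) Given $\psi\in\mathcal A_k(P_\varsigma)$, put $\bar\psi_s(x)=\mathrm E\psi_s(x+\varsigma Z)$, with $Z$ a standard normal vector. Then $\bar\psi\in\mathcal A_k(P)$, and $\|\bar\psi\|_P\le\|\psi\|_{P_\varsigma}$ by Jensen's inequality. ∎

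### A.6 Proof of Proposition 2 and of (8)

(a) Let $u$ be a trigonometric polynomial or a polynomial of degree at most two. For $i<j\le k$, the function $u^{(i)}f^{(j-i-1)}$ and its derivative are integrable, by the Cauchy–Schwarz inequality. Integration by parts gives $Pu^{(j)}=P(ub_j)$. Hence $P(D^j\psi_s)=P(\psi_sB_{s,j})$ whenever $\psi_s-|x|^2$ is a trigonometric polynomial.

It follows that $\Pi$ extends continuously to $L^2$, and that the extension maps $\psi-|x|^2$ to $\psi$ for every $\psi$ in the stated closed set. Trigonometric polynomials are dense in $L^2(P^{\otimes s})$, by the uniqueness of Fourier transforms. This identifies the closure.

The families $a^\oplus+\sum_j\lambda_{s,j}B_{s,j}$ with $Pa=0$ form a closed subspace, because $a\mapsto a^\oplus$ is an isometry. Among centered families, the closure of $\mathcal A_k(P)$ is a translate of the orthogonal complement of this subspace. So its element of least norm lies in the subspace, and $\|\psi^*\|^2=\langle\psi^*,a^\oplus\rangle=P(ax^2)$.

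(b) Pairing with $u_i$ and with $u_1(x_1)u_{i-1}(x_2)$ shows that the Gram matrices are nonsingular. By symmetrization, we may write $\psi_s=a_s^\oplus+\varrho_s$, where $a_s$ and $\varrho_s$ are centered and $\varrho_s^\flat=0$. Then
$$
\|\psi\|^2=\sum_s\pi_s(sPa_s^2+P\varrho_s^2).
$$
Put $t_s=\{P(a_sb_j)\}_{j=2}^k$. The constraints are
$$
\sum_ss\pi_sa_s=x^2-\sigma^2,\qquad P(a_sb_1)=0,\qquad\{P(\varrho_sR_{s,j})\}_{j=2}^k=-st_s.
$$
In particular $t_1=0$. For $s\ge2$, the least value of $P\varrho_s^2$ is $s^2t_s^{\mathsf T}\Gamma_s^{-1}t_s$.

The projection of $a_s$ onto the span of $b_1,\ldots,b_k$ has squared norm $t_s^{\mathsf T}Kt_s$. The remaining parts of the $a_s$ are best taken equal, and then contribute $\mathrm{Var}(\epsilon^2)-4K_{22}$. It remains to minimize $\sum_{s\ge2}s\pi_st_s^{\mathsf T}(K+s\Gamma_s^{-1})t_s$ subject to $\sum_{s\ge2}s\pi_st_s=(2,0,\ldots,0)^{\mathsf T}$. This gives (7).

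For (8), a change of sign lets us take $\epsilon=\log\mathcal X-\mathrm E\log\mathcal X$, with $\mathcal X$ standard exponential. Then $\mathrm{Var}(\epsilon^2)=11\pi^4/90$. The generating function of the orthonormal Laguerre polynomials $\mathsf L_j$ gives
$$
f(\epsilon-x)/f(\epsilon)=\sum_{j\ge0}(1-e^x)^j\,\mathsf L_j(\mathcal X)
$$
for small $x$. The Laguerre coefficients $c_j$ of $\epsilon^2-\sigma^2$ therefore satisfy $\sum_jc_jz^j=\log^2(1-z)$, so $c_j=(2/j)\sum_{l<j}l^{-1}$.

Expand $\psi_s$ in products of Laguerre polynomials. Constraint (4) says that, for each $j\le k$, the $n_{s,j}=\binom{s+j-1}{j}$ coefficients of total degree $j$ sum to zero. The problem thus separates by degree. Degree one costs nothing, and a degree $j>k$ costs $c_j^2$. For $2\le j\le k$, let $t_s$ be the coefficient of $\mathsf L_j$ in $a_s$. The cost is $\sum_{s\ge2}s\pi_st_s^2/(1-s/n_{s,j})$, subject to $\sum_{s\ge2}s\pi_st_s=c_j$. Its minimum is $c_j^2/(1-\alpha_j)$. Summing over $j$ proves (8). ∎

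### A.7 Proof of Lemma 3.1

Forming the cells discards at most $n/m$ points. Each $\Omega$ is a projection with trace at most $d=\binom{p+r}{r}$, so each cell loses at most $dm^{1/2}$ further points.

For a retained point and $m\ge4$,
$$
|w_i|^2=\Omega_{ii}/(1-\Omega_{ii})\le2\Omega_{ii}\le2m^{-1/2}.
$$
Summing over a cell gives the first bound in (9). By the Cauchy–Schwarz inequality, the second sum in (9) is at most $m\sum_i|w_i|^2\le2dn$.

The weights reproduce polynomials of degree at most $r$. Subtracting a Taylor polynomial of $g$ therefore gives
$$
|\Delta_i|\le C(1+m^{1/2}|w_i|)L(m^2/n)^{\beta/p}.
$$
This is at most $\tau_nn^{-\beta/p}$ for large $n$. ∎

### A.8 Proof of Lemma 3.2

Constants may depend on $\nu$, $k$ and $t$. Since $w_{ii}=0$, the variable $\xi_i$ is independent of $\epsilon_i$.

*Step 1: the estimator $\hat\kappa$.* Let $\mathcal E$ be the event that $\mathrm{av}_{s_0}Z_{h,i}^2\le4\nu^2$ for $h=1,2$. Its probability tends to one. On $\mathcal E$, for $|v|\le\rho$, we have $|\hat a_0(v)|\ge3/4$ and $|\hat a_1(v)|\le C|v|$, so $|\hat\kappa(v)|\le Cv^2$. Also $|\kappa'(v)|\le C|v|$.

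With $c(v)=\mathrm{av}_{s_0}\mathrm Ee^{\iota v(\Delta_i-\xi_i)}$, independence gives $\iota\mathrm E\hat a_1=\varphi'c$ and $\mathrm E\hat a_0=\varphi c$. Hence the numerator in
$$
\hat\kappa'-\kappa'=(\iota\hat a_1-\kappa'\hat a_0)/\hat a_0
$$
has mean zero. It is an average over groups $i$. Resampling $\epsilon_l$ changes its $i$th term by at most $C|v|\{\mathbb 1(i=l)+|w_{il}|\}$ in $L^2$. By the Efron–Stein inequality and (9), its variance is at most $Cv^2/n$. Integrating in $v$,
$$
\mathrm E\{\mathbb 1_{\mathcal E}|\hat\kappa(v)-\kappa(v)|\}\le Cv^2n^{-1/2}\qquad(|v|\le\rho).\tag{23}
$$

*Step 2: the statistic $\hat\Phi_s$.* Put $u=\bar t$. For large $n$, all $|uw_{il}|\le\rho$. By (23), replacing $\hat\kappa$ by $\kappa$ changes $\hat\Phi_s(t)$ by $O_p(n^{-1/2}\mathrm{av}_s|w_i|^2)=o_p(n^{-1/2})$. Define
$$
A_i=\frac{e^{-\iota u\xi_i}}{\mathrm Ee^{-\iota u\xi_i}},\qquad C_i=e^{\iota u\Delta_i}A_i-1,\qquad\eta_i=e_t(\epsilon_i)-Pe_t.
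$$
Then
$$
\hat\Phi_s(t)=\mathrm{av}_s\eta_i+\mathrm{av}_s\eta_iC_i+(Pe_t)\,\mathrm{av}_se^{\iota u\Delta_i}A_i+o_p(n^{-1/2}).\tag{24}
$$

Let $C_i^l$ be $C_i$ with $\epsilon_{1,l}$ set to zero. Then $|C_i-C_i^l|\le C|w_{il}\epsilon_{1,l}|$. For $i\ne l$, integrating over $\epsilon_l$ or $\epsilon_i$ shows that
$$
|\mathrm E(\eta_iC_i\overline{\eta_lC_l})|=\big|\mathrm E\{\eta_i(C_i-C_i^l)\overline{\eta_l(C_l-C_l^i)}\}\big|\le C|w_{il}w_{li}|.
$$
Hence $\mathrm E|\sum_i\eta_iC_i|^2\le C\sum_i(\Delta_i^2+|w_i|^2)=o(n)$, and the second term of (24) is $o_p(n^{-1/2})$.

For the third term, write
$$
e^{\iota u\Delta_i}A_i=e^{\iota u\Delta_i}-\iota u\xi_i-\iota u\xi_i(e^{\iota u\Delta_i}-1)+e^{\iota u\Delta_i}(A_i-1+\iota u\xi_i).
$$
The last two summands are centered. The sum over $i$ of the first of them has variance $O(n\delta^2)$, by (9). The second has $L^2$ norm at most $C|w_i|^2$, since $\mathrm E\xi_i^4\le C|w_i|^4$. Its cell totals are independent and bounded in $L^2$, so its sum has variance $O(n/m)$. Both averages are therefore $o_p(n^{-1/2})$.

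Expand $e^{\iota u\Delta_i}$ to order $k$, and put
$$
Q_s(z)=\sum_{j=0}^k\frac{z^j}{j!}\mathrm{av}_s\Delta_i^j-z\,\mathrm{av}_s\xi_i.
$$
By the assumption on $\mathrm{av}_s|\Delta_i|^{k+1}$, (24) becomes
$$
\hat\Phi_s(t)=(Pe_t)\,Q_s(\iota\bar t)+\mathrm{av}_s\eta_i+o_p(n^{-1/2}).\tag{25}
$$

*Step 3: interpolation.* By (23) and (25), $Q_s-\hat Q_{s,k}$ is $O_p(n^{-1/2})$ at the $k+1$ interpolation nodes, and it vanishes at zero. Hence
$$
Q_s(z)-\hat Q_{s,k}(z)=\sum_{j=1}^k\zeta_{s,j}z^j,\qquad\zeta_{s,j}=O_p(n^{-1/2}).
$$
This proves (a). Divide (25) by $\hat Q_{s,k}(\iota\bar t)=1+o_p(1)$ and use $P(D^je_t)=(\iota\bar t)^jPe_t$. This proves (b) for $f=e_t$.

*Step 4: the function $|x|^2$.* We have
$$
|Z_i|^2-s\sigma^2|w_i|^2=|\epsilon_i|^2+s\Delta_i^2+2(\Delta_i-\xi_i)\sum_h\epsilon_{h,i}-2s\Delta_i\xi_i+s(\xi_i^2-\sigma^2|w_i|^2).
$$
The three variance bounds of Step 2 apply, in the same order, to the last three terms. Their averages are thus $o_p(n^{-1/2})$. Replacing $\sigma^2$ by $\tilde\sigma^2$ on the left changes the average by $o_p(n^{-1/2})$.

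If $k\ge2$, it follows that $\hat{\mathbb P}_s|x|^2=\mathrm{av}_s|\epsilon_i|^2+2s\zeta_{s,2}+o_p(n^{-1/2})$. This is (b), because $P(D|x|^2)=0$ and $D^2|x|^2=2s$. If $k=1$, then $\hat Q''_{s,1}=0$ and $\mathrm{av}_s\Delta_i^2=o(n^{-1/2})$, which again gives (b). ∎

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* 8, 1–14.

Bonhomme, S., Jochmans, K. and Weidner, M. (2026). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Cai, T. T., Levine, M. and Wang, L. (2009). Variance function estimation in multivariate nonparametric regression with fixed design. *J. Multivariate Anal.* 100, 126–136.

Chapman, D. G. and Robbins, H. (1951). Minimum variance estimation without regularity assumptions. *Ann. Math. Statist.* 22, 581–586.

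Chesher, A. (1991). The effect of measurement error. *Biometrika* 78, 451–462.

Dai, W., Ma, Y., Tong, T. and Zhu, L. (2015). Difference-based variance estimation in nonparametric regression with repeated measurement data. *J. Statist. Plann. Inference* 163, 1–20.

Dette, H., Munk, A. and Wagner, T. (1998). Estimating the variance in nonparametric regression: what is a reasonable choice? *J. R. Stat. Soc. B* 60, 751–764.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Efromovich, S. and Low, M. (1996). On optimal adaptive estimation of a quadratic functional. *Ann. Statist.* 24, 1106–1125.

Escanciano, J. C. and Terschuur, J. R. (2026). The statistical cost of second-order orthogonality. arXiv:2611.25702.

Evdokimov, K. S. and Zeleneev, A. (2023). Simple estimation of semiparametric models with measurement errors. Preprint.

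Hájek, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* 1, 175–194.

Hall, P., Kay, J. W. and Titterington, D. M. (1990). Asymptotically optimal difference-based estimation of variance in nonparametric regression. *Biometrika* 77, 521–528.

Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.* 20, 69–76.

Lee, C. M. and Chan, K. W. (2026). Difference-based variance estimators with repeated measurements. arXiv:2609.34748.

Li, T. and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. *J. Multivariate Anal.* 65, 139–165.

Lindsay, B. G. (1995). *Mixture Models: Theory, Geometry and Applications.* Institute of Mathematical Statistics.

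Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *Proc. 35th Int. Conf. Machine Learning.*

Marcinkiewicz, J. (1939). Sur une propriété de la loi de Gauss. *Math. Z.* 44, 612–618.

Müller, U. U., Schick, A. and Wefelmeyer, W. (2003). Estimating the error variance in nonparametric regression by a covariate-matched U-statistic. *Statistics* 37, 179–188.

Rice, J. (1984). Bandwidth choice for nonparametric regression. *Ann. Statist.* 12, 1215–1230.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* 18, 925–938.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* 48, 3589–3618.

Tong, T., Ma, Y. and Wang, Y. (2013). Optimal variance estimation without estimating the mean function. *Bernoulli* 19, 1839–1854.

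van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* 36, 646–664.

Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. *Biometrika* 83, 1–13.
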